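\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf E}
\newcommand{\Pb}{\mathbf P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
\newcommand{\cR}{\mathcal R}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\pen}{\operatorname{pen}}

\title{Adaptive robust signal estimation\\ in an arbitrary unknown L\'evy noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A periodic signal is observed at $n$ equidistant times in a L\'evy noise with unknown triplet. No symmetry, unimodality, regularity or moment condition is imposed on the L\'evy measure; the dynamic range of the data is assumed polynomial in $n$. We construct one model selection procedure which, for every such noise and every approximation class of signals, attains the robust minimax risk of a statistician who knows the noise, up to a factor $\exp(C\sqrt{\ln n\,\ln\ln n})$. The error is measured on the information scale of the noise, and robustness refers to an arbitrary additional flow of impulses. The factor is unavoidable, apart from the value of $C$. Without robustness the price of adaptation is a power of $n$, and without infinite divisibility no comparable guarantee exists. The proof rests on a structure theorem: at polynomial resolution, every infinitely divisible law and some sparse law are convolution multiples of each other, by signed measures of subpolynomial norm.
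\end{abstract}

\section{Introduction}

Consider the regression model
\begin{equation}\label{model}
dy_t=S(t)\,dt+\varepsilon\,d\xi_t,\qquad 0\le t\le1,
\end{equation}
where $S$ is an unknown signal and $\xi$ is a L\'evy process with unknown distribution. Beltaief, Chernoyarov and Pergamenchtchikov \cite{BCP}, continuing the work of Konev and Pergamenshchikov \cite{KP}, proposed this model for impulse noise of unrestricted frequency. They showed that selection among weighted least squares estimators attains Pinsker's bound for the worst noise in a family with bounded variance. That worst noise is Brownian motion. Their theorem thus says that impulses do no more harm than white noise of the same power. It leaves two questions open. What accuracy is possible under a \emph{given} impulse noise? Can it be reached without knowing the noise?

If the whole path is recorded, the jumps can be subtracted, up to a drift. We therefore suppose that $y$ is observed at the times $t_i=i/n$. Then \eqref{model} is a regression with infinitely divisible errors. Their law may have spikes, edges or arithmetic structure on many scales, and using this structure can improve on linear methods by a power of $n$.

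Adaptation to a fixed error law with finite Fisher information goes back to Stone \cite{St} and Bickel \cite{Bi}. For nonparametric regression see Young, Shah and Samworth \cite{YSS} and, for one-sided errors, Jirak, Meister and Rei\ss{} \cite{JMR}. The $\rho$-estimators of Baraud, Birg\'e and Sart \cite{BBS} adapt over families of error laws of controlled complexity. Closest to our problem are recent finite-sample comparisons with a statistician who knows the noise. Compton and Valiant \cite{CV} match such a statistician, up to logarithms, in location estimation for mixtures of a few symmetric log-concave laws. They also prove that this is impossible for general symmetric unimodal laws. Compton and Schramm \cite{CS} extend the positive result to linear regression, and Wang and Gao \cite{WG} remove the logarithms in the location problem under a monotone hazard rate. These comparisons depend on shape constraints. Infinitely divisible laws obey no such constraint, and at the resolution considered here they cannot even be estimated, because the jump law is arbitrary.

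We show that infinite divisibility alone is nevertheless enough. With each error law $P$ we associate a nondecreasing function $\cJ_P(r)$. Up to constants, it is the largest squared Hellinger distance produced by a shift of size at most $r$, after the least favourable impulses have been added to the noise. We construct an estimator $\wh S$, not depending on $P$, such that with high probability
\begin{equation}\label{intro}
\cJ_P(\|\wh S-S\|_\infty)\le e^{C\sqrt{\ln n\ln\ln n}}\,
\min_{q\ge1}\Big\{\cJ_P(e_q(S))+\frac qn\Big\},
\end{equation}
where $e_q(S)$ is the error of best trigonometric approximation of degree $q$. We prove a matching lower bound for every $P$, valid even when $P$ is known. We then show that the exponential factor, the robust formulation and infinite divisibility are all needed. To our knowledge these are the first results of this kind for general L\'evy noise. They concern rates, not exact constants, and the estimator is defined by an exhaustive search.

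Several ingredients are borrowed. The definition of $\cJ_P$ is modelled on Huber's variational treatment of least favourable Fisher information \cite{Hu}. The added impulses are a form of mean-shift contamination \cite{KG,DIKL}. Sampling the generators of a random walk is the device of Alon and Roichman \cite{AR}, and expansions of convolution powers in the measure algebra are classical; see \cite{Ro}. Testing residuals follows \cite{DK,CS}, and the selection rule is of Goldenshluger--Lepski type \cite{GL}. High-order differences are used to unwrap band-limited signals in \cite{BKR}.

Section~\ref{s:cond} gives the conditions, and Section~\ref{s:tr} states the structure theorem. The procedure is defined in Section~\ref{s:ms}, and the main results are in Section~\ref{s:main}. Section~\ref{s:lf} constructs the least favourable impulses. Sections~\ref{s:low}--\ref{s:price} prove the lower bound, the upper bound and the impossibility results. Section~\ref{s:pr} proves the statements of Section~\ref{s:tr}. Two elementary facts are left to the Appendix.

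\section{Main conditions}\label{s:cond}

Fix an integer $N\ge n$, which bounds the dynamic range, and put
\[
L=\ln N,\qquad A=\exp\sqrt{L\ln L}.
\]
If $N$ is a fixed power of $n$, then $A=n^{o(1)}$. The letters $c,C$ denote positive absolute constants, and $n$ is assumed larger than an absolute constant. We write $\|\cdot\|$ for the norm of $L_2[0,1]$ and $\|\cdot\|_1$ for the total variation norm of a signed measure. If $X\sim P$, then $P_h$ is the law of $X+h$. For laws with densities, $H^2(P,P')=\int(\sqrt p-\sqrt{p'})^2$.

The signal is $1$-periodic, with
\begin{equation}\label{sig}
\int_0^1S(t)\,dt=0,\qquad \|S\|_\infty\le N .
\end{equation}
The first condition is needed because a constant cannot be told from the drift of $\xi$. With $\overline S(t)=n\int_{t-1/n}^tS(u)\,du$, the data are
\[
Y_i=n(y_{t_i}-y_{t_{i-1}})=\overline S(t_i)+X_i,\qquad 1\le i\le n,
\]
where the $X_i$ are independent copies of $X=n\varepsilon\xi_{1/n}$. Indices are read modulo $n$. Let $\cP_N(\kappa)$ be the set of laws of sums of independent variables
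\begin{equation}\label{class}
X=N^{-1}\eta+Z+Z',
\end{equation}
where $\eta$ is standard normal, $Z$ is infinitely divisible with $\E Z^2\le N^2$, and $Z'$ is compound Poisson with intensity at most $\kappa$ and an arbitrary jump law.

\begin{remark}
Let $\xi$ have the triplet $(b,\varrho^2,\Pi)$, which may depend on $n$. The law of $X$ belongs to $\cP_N(1)$ if
\[
n\varepsilon^2\varrho^2\ge N^{-2},\quad \Pi(|x|>1)\le n,\quad
\varepsilon^2b^2+n\varepsilon^2\Big(\varrho^2+\int_{|x|\le1}x^2\,\Pi(dx)\Big)\le N^2 .
\]
For any fixed L\'evy process with $\varrho>0$, and $n^{-a}\le\varepsilon\le1$, this holds for large $n$ with $N=\lceil n^{a+1}\rceil$. If $\varrho=0$, the statistician can add the term $N^{-1}\eta$ to the data. The results then refer to the noise with this term included.
\end{remark}

For $0<\lambda\le1$, let $\cU_\lambda(P)$ consist of the convolutions of $P$ with all compound Poisson laws of intensity at most $\lambda$. In \eqref{model} this means adding to $\Pi$ any measure of mass at most $\lambda n$, so that on average at most a fraction $\lambda$ of the samples is affected.

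For a law $P$ on the line or on a circle, $X\sim P$ and a Borel function $f$, set
\[
\Delta_P(f,h)=\E f(X+h)-\E f(X),\qquad V_P(f)=\sup_y\E f^2(X+y).
\]
The \emph{robust information} and its monotone envelope are
\begin{equation}\label{info}
\cI_P(h)=\sup_{|f|\le1}\{\Delta_P(f,h)-V_P(f)\},\qquad
\cJ_P(r)=\sup_{|h|\le r}\cI_P(h).
\end{equation}
For $B\ge1$, call two laws $P,G$ \emph{$(B,\delta)$-equivalent} if there are signed measures $K,K'$ with
\[
\|K\|_1,\|K'\|_1\le B,\qquad \|G-P*K\|_1\le\delta,\qquad \|P-G*K'\|_1\le\delta .
\]

\begin{lemma}\label{basic}
Let $P$ and $G$ have densities, and let $|f|\le1$.
\begin{enumerate}
\item[(a)] For all $y,h$ and $0<\theta\le1$,
\[
|\E f(X+y+h)-\E f(X+y)|\le\theta V_P(f)+\cI_P(h)/\theta .
\]
\item[(b)] $\sqrt{\cI_P}$ is even and subadditive, and $\sqrt{\cJ_P}$ is subadditive.
\item[(c)] $\frac14H^4(P_h,P)\le\frac14\|P_h-P\|_1^2\le\cI_P(h)\le\min\{1,H^2(P_h,P)\}$. If $P$ has a Gaussian factor of variance $N^{-2}$, then $\|P_h-P\|_1\le N|h|$ and $\cI_P$ is $N$-Lipschitz.
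\item[(d)] If $P$ and $G$ are $(B,\delta)$-equivalent, then $V_P(f)\le BV_G(f)+\delta$ and $\cI_G\le B^3\cI_P+3\delta$.
\item[(e)] $P$ is $(e^{2\kappa},0)$-equivalent to its convolution with any compound Poisson law of intensity at most $\kappa$.
\end{enumerate}
\end{lemma}

\noindent The proof is in the Appendix.

\section{Transformation of the observations}\label{s:tr}

The procedure uses the data only modulo $N^2$. Let $\T=\R/N^2\Z$, and let $\T_N\subset\T$ be the grid of step $N^{-4}$. Denote by $\wt P$ the image of $P$ on $\T$. Functions on $\T$ are identified with periodic functions on $\R$. The reduction loses little information.

\begin{proposition}\label{wrap}
If $P\in\cP_N(2)$ and $|h|\le10N$, then $\cI_P(h)\le C\cI_{\wt P}(h)+C/N$.
\end{proposition}

The next statement is the main tool of the paper.

\begin{theorem}[Structure theorem]\label{struct}
There is a finite family $\mathcal G$ of laws on $\T$, each with a Gaussian factor of variance $N^{-2}$, such that $\ln|\mathcal G|\le A^C$ and the following holds. If $P$ is infinitely divisible with Gaussian variance at least $N^{-2}$, then $\wt P$ is $(A^C,1/N)$-equivalent to some $G\in\mathcal G$.
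\end{theorem}

The law $G$ need not be close to $\wt P$ in total variation. Equivalence is enough, because it turns a good test for $G$ into a good test for $P$ after a translation. This gives a small dictionary of tests that serves all L\'evy noises.

\begin{proposition}\label{dict}
There is a finite set $\mathcal D$ of maps $h\mapsto\phi_h$, with $\ln|\mathcal D|\le A^C$, such that each $\phi_h:\T\to[-1,1]$ is $2N^2$-Lipschitz and the following holds. For every $P\in\cP_N(2)$ and all $h_1,\dots,h_w\in[-10N,10N]$, some $\phi\in\mathcal D$ satisfies
\[
\frac1w\sum_{i=1}^w\big\{\Delta_P(\phi_{h_i},h_i)-2V_P(\phi_{h_i})\big\}
\ge\frac{A^{-C}}w\sum_{i=1}^w\cI_P(h_i)-\frac CN .
\]
\end{proposition}

\noindent These three statements are proved in Section~\ref{s:pr}.

\section{Model selection}\label{s:ms}

Let $\cT_q$ be the space of real trigonometric polynomials with period $1$, zero mean and degree at most $q$, so that $\cT_0=\{0\}$. Put
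\[
e_q(S)=\min_{F\in\cT_q}\|S-F\|_\infty .
\]
We shall often use Bernstein's inequality $\|F'\|_\infty\le2\pi q\|F\|_\infty$ for $F\in\cT_q$.

For $1\le q\le n/13$ define the window length $w=w_q=\lfloor n/(13q)\rfloor$. Then
\begin{equation}\label{w}
w\ge n/(26q),\qquad 2\pi qw/n\le1/2 .
\end{equation}
Consider the vectors $(g(t_{a+i}))_{1\le i\le w}$, where $a\in\Z$, $g\in\cT_q$ and $\|g\|_\infty\le4N$. They have an $N^{-4}$-net $\mathcal N_q$ in the maximum norm with
\begin{equation}\label{net}
\ln|\mathcal N_q|\le CL^2
\end{equation}
(see the Appendix). Let $\mathcal F_q$ be the set of all tuples $(f_1,\dots,f_w)$ of the form
\[
f_i(x)=\phi_{v_i'-v_i}(x-v_i),\qquad \phi\in\mathcal D,\quad v,v'\in\mathcal N_q .
\]
Thus $\ln|\mathcal F_q|\le A^C$.

For a candidate signal $F$, the residuals are $R_j=R_j(F)=Y_j-\overline F(t_j)$. They are identically distributed when $F=S$. We measure the discrepancy between two windows of residuals by
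\begin{gather*}
\Gamma_q(F)=\max_{a,b}\ \max_{(f_i)\in\mathcal F_q}\ \frac1w\sum_{i=1}^w
\big\{f_i(R_{b+i})-f_i(R_{a+i})-\wh V_a(f_i)\big\},\\
\wh V_a(f)=\sup_y\frac1w\sum_{k=1}^wf^2(R_{a+k}+y).
\end{gather*}
Let $\pen(q)=A^{C_0}q/n$, with the absolute constant $C_0$ of Lemma~\ref{conc}. The cost function is
\begin{equation}\label{crit}
\operatorname{Crit}(q,F)=\pen(q)+\max_{q\le q'\le n/13}\big(\Gamma_{q'}(F)-\pen(q')\big)_+ .
\end{equation}
Define $(\wh q,\wh S)$ as a minimizer of \eqref{crit} over $1\le q\le n/13$ and $F\in\cT_q$ with $\|F\|_\infty\le2N$. The cost is continuous in $F$ and in the data, so a measurable minimizer exists. The procedure depends only on $n$ and $N$.

\section{Main results}\label{s:main}

\subsection{Oracle inequality}

\begin{theorem}\label{oracle}
For every $P\in\cP_N(2)$ and every signal satisfying \eqref{sig}, with probability at least $1-e^{-A}$,
\begin{equation}\label{oi}
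\cJ_P(\|\wh S-S\|_\infty)\le A^C\min_{q\ge1}\Big\{\cJ_P(e_q(S))+\frac qn\Big\}.
\end{equation}
If $P\in\cP_N(1)$, the same statement, with the same function $\cJ_P$, holds when the errors have any law $P'\in\cU_1(P)$.
\end{theorem}

\subsection{Adaptive robust optimality}

For a sequence $N\ge b_0\ge b_1\ge\dots\ge0$, let $W_{\mathbf b}$ be the class of signals \eqref{sig} with $e_q(S)\le b_q$ for all $q\ge0$. These classes include H\"older--Zygmund balls ($b_q=b_0(q+1)^{-\beta}$), analytic classes and band-limited classes. Define the robust risks of an estimator $\check S$ by
\begin{align*}
\cR^*(\check S,S)&=\sup_{P'\in\cU_\lambda(P)}\E_{P',S}\,\cJ_P(\|\check S-S\|),\\
\cR_2^*(\check S,S)&=\sup_{P'\in\cU_\lambda(P)}\E_{P',S}\|\check S-S\|^2,
\end{align*}
and put
\[
\varphi=\min_{q\ge1}\{\cJ_P(b_q)+q/n\},\qquad r_P(\tau)=\sup\{r:\cJ_P(r)\le\tau\}.
\]

\begin{theorem}\label{minimax}
Let $P\in\cP_N(1)$, $0<\lambda\le1$ and $\cJ_P(b_0)\ge1/n$. Then
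\begin{gather}
\frac{c\lambda}{L^2}\,\varphi\le\inf_{\check S}\sup_{W_{\mathbf b}}\cR^*(\check S,S)
\le\sup_{W_{\mathbf b}}\cR^*(\wh S,S)\le A^C\varphi,\label{mm1}\\
\frac cL\,r_P^2\Big(\frac{c\lambda\varphi}{L}\Big)\le\inf_{\check S}\sup_{W_{\mathbf b}}\cR_2^*(\check S,S)
\le\sup_{W_{\mathbf b}}\cR_2^*(\wh S,S)\le2\,r_P^2(A^C\varphi).\label{mm2}
\end{gather}
The infima are over all estimators, which may depend on $P$, $\lambda$ and $\mathbf b$.
\end{theorem}

The bounds in \eqref{mm1} match up to $A^C$ already for $\lambda=1/A$, when a vanishing fraction of the samples is perturbed. The bounds in \eqref{mm2} match in the argument of $r_P$. Their values also match when $\cJ_P$ grows like a power in the relevant range, but they need not where $\cJ_P$ is flat.

\begin{remark}
Let $\wh P$ be the characteristic function of $P$. Lemma~\ref{basic}(c) gives
\[
|\wh P(u)|^2\sin^2(uh/2)\le\cI_P(h)\le h^2I/4,
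\]
where $I$ is the Fisher information of any convolution factor of $P$. Hence $\cJ_P(r)\asymp\min(1,r^2/\sigma^2)$ in both of the following cases, provided $\sigma\ge1/N$.
\begin{itemize}
\item The process $\xi$ is symmetric $\alpha$-stable and $\sigma=\varepsilon n^{1-1/\alpha}$. Here the constants depend on $\alpha$.
\item $X$ is $\sigma\eta$ plus a compound Poisson variable on an unknown lattice of step at least $\sigma$. Its variance may exceed $\sigma^2$ by any fixed power of $n$.
\end{itemize}
Take $b_q=(q+1)^{-\beta}$, let $N$ be a power of $n$, and suppose $n^{-\beta+\delta}\le\sigma\le n^{1/2-\delta}$ for some $\delta>0$. For $\lambda\ge1/A$, all terms in \eqref{mm2} then equal $(\sigma^2/n)^{2\beta/(2\beta+1)}n^{o(1)}$.
\end{remark}

\subsection{The price of adaptation}

Let $S_0=0$ and $S_1(t)=\frac14\cos2\pi t$. For these signals the minimum in \eqref{oi} is $1/n$. Call a family of error laws \emph{opaque} if, for every estimator $\check S$, there are $P$ in the family and $S\in\{S_0,S_1\}$ with
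\[
\Pb_{P,S}\big(\|\check S-S\|\ge1/12\big)\ge1/3 .
\]

\begin{theorem}\label{price}
The following families exist for all large $n$.
\begin{enumerate}
\item[(i)] For $N=n^7$: an opaque family in $\cP_N(0)$ whose members all satisfy $\cJ_P(1/12)\ge A^c/n$.
\item[(ii)] For fixed $0<\delta<1/2$ and $N=n^{a(\delta)}$, with a suitable integer $a(\delta)$: an opaque family in $\cP_N(0)$ whose members all satisfy $H^2(P_h,P)\ge n^{-1/2-\delta}$ for $1/12\le|h|\le1/4$.
\item[(iii)] For $N=n^7$: an opaque family of laws \eqref{class}, with $Z'=0$ and $Z$ not required to be infinitely divisible, whose members all satisfy $\cJ_P(1/12)\ge1/32$.
\end{enumerate}
\end{theorem}

By (i), no estimator satisfies \eqref{oi} with $A^{o(1)}$ in place of $A^C$. The loss comes from not knowing the noise: for known $P$ the bound $CL^4/n$ is attainable on these signals (Remark~\ref{informed}). By (iii), for general errors the factor must be of order $n$, which makes \eqref{oi} empty.

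Part (ii) explains the robust formulation. For $S\in\cT_1$, Theorem~\ref{oracle} and Lemma~\ref{basic}(c) give, with high probability,
\[
H^2(P_h,P)\le A^Cn^{-1/2}\qquad\text{for all }|h|\le\|\wh S-S\|_\infty .
\]
By (ii), the exponent $1/2$ cannot be improved. The two-point benchmark for exactly known noise is $n^{-1}$, so relative to it adaptation costs a squaring of the sample size.

\section{Least favourable impulses}\label{s:lf}

\begin{proposition}\label{lf}
Let $P$ have a density, and let $r>0$ and $0<\lambda\le1$. There is $P^\sharp\in\cU_\lambda(P)$ such that
\[
H^2(P^\sharp_h,P^\sharp)\le96\,\cJ_P(r)/\lambda\qquad\text{for all }|h|\le r .
\]
\end{proposition}

\begin{proof}
For integrable functions $a$ and $v\ge0$, put $\Phi(a|v)=\sup_{|f|\le1}\int(fa-f^2v)$. This functional is even in $a$, nonincreasing in $v$ and subadditive in $(a,v)$. For $k\ge1$ and a positive measure $\sigma$, the definition also gives
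\begin{equation}\label{phi}
\Phi(a\,|\,v/k)\le k\,\Phi(a|v),\qquad \Phi(a*\sigma\,|\,v*\sigma)\le\|\sigma\|_1\Phi(a|v).
\end{equation}

Let $R$ range over finitely supported probability measures. The expression $\int(fa-f^2\,p*R)$ is affine in $R$. It is concave and weak-$*$ upper semicontinuous in $f$ on the unit ball of $L_\infty$, which is weak-$*$ compact. Under these conditions Ky Fan's minimax theorem \cite{Fa} allows supremum and infimum to be interchanged:
\begin{equation}\label{dual}
\sup_{|f|\le1}\Big\{\int fa-V_P(f)\Big\}=\inf_R\Phi(a\,|\,p*R).
\end{equation}

Put $J=\cJ_P(r)$, which is positive by Lemma~\ref{basic}(c), and let $U$ be uniform on $[0,r]$. The left side of \eqref{dual} is at most $J$ for $a=p*U-p$ and for $a=p_r-p$. So there are $R_1,R_2$ with
\[
\Phi(p-p*U\,|\,p*R_1)\le2J,\qquad\Phi(p_r-p\,|\,p*R_2)\le2J .
\]
For $0\le h\le r$,
\[
p_h-p=(p-p*U)_h-(p-p*U)+(p_r-p)*U|_{[0,h]} .
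\]
With $R=(R_1+R_2*U)/2$, subadditivity and \eqref{phi} now give
\[
\Phi\big(p_h-p\,\big|\,(p+p_h)*R\big)\le12J .
\]

Let $\pi_j=e^{-\lambda}\lambda^j/j!$ and $p^\sharp=\sum_j\pi_j\,p*R^{*j}$. Pair the $j$th term of $p_h^\sharp-p^\sharp$ with the $(j+1)$st term of $p_h^\sharp+p^\sharp$. Since $\pi_{j+1}=\pi_j\lambda/(j+1)$,
\[
\Phi(p_h^\sharp-p^\sharp\,|\,p_h^\sharp+p^\sharp)\le12J\sum_j\pi_j\frac{j+1}\lambda\le\frac{24J}\lambda .
\]
When $|a|\le v$ we have $\Phi(a|v)=\int a^2/(4v)$. The left side is therefore at least $H^2(P_h^\sharp,P^\sharp)/4$. Finally, $H^2(P_h^\sharp,P^\sharp)$ is even in $h$.
\end{proof}

\begin{remark}
Together with Lemma~\ref{basic}(c)--(e), this proves the description of $\cJ_P$ given in the Introduction:
\[
e^{-6}\cJ_P(r)\le\inf_{P'\in\cU_1(P)}\ \sup_{|h|\le r}H^2(P'_h,P')\le96\,\cJ_P(r).
\]
\end{remark}

\section{Lower bound}\label{s:low}

We prove the left inequalities of Theorem~\ref{minimax}. Let $q$ be the smallest positive integer with $\cJ_P(b_q)\le q/n$. Then $q\le n$, $\varphi\le2q/n$ and $\cJ_P(b_{q-1})\ge q/(2n)$. For a small absolute constant $c_1$, put
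\[
r=r_P\big(c_1\lambda q/(nL)\big).
\]
Then $r\le b_{q-1}\le N$, and $\cJ_P(r)=c_1\lambda q/(nL)$ by continuity. The class $W_{\mathbf b}$ contains every $S\in\cT_q$ with $\|S\|_\infty\le r$. Let the errors have the law $P^\sharp$ of Proposition~\ref{lf}. We claim that for every estimator one of these signals satisfies
\begin{equation}\label{lb}
\Pb\big(\|\check S-S\|\ge cr/\sqrt L\big)\ge1/8 .
\end{equation}
This gives the bound in \eqref{mm2}. It also gives the bound in \eqref{mm1}, since $\cJ_P(cr/\sqrt L)\ge c'\cJ_P(r)/L$ by Lemma~\ref{basic}(b).

Put $k=\lceil3L\rceil$. If $q<2k$, take the two signals $0$ and $r\cos2\pi t$. The squared Hellinger distance between the two laws of the data is at most $96c_1q/L\le1/4$, and \eqref{lb} follows.

If $q\ge2k$, choose an even integer $M\in[q/(2k),q/k]$ and set
\[
\chi(t)=\Big(\frac{\sin\pi Mt}{M\sin\pi t}\Big)^{2k},\qquad
S_\omega(t)=r\sum_{j=1}^{M/2}\omega_j\Big\{\chi\Big(t-\frac jM\Big)-\chi\Big(t-\frac jM-\frac12\Big)\Big\}
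\]
for $\omega\in\{0,1\}^{M/2}$. Fej\'er's identity gives $\sum_{j=1}^M\chi(t-j/M)\le1$. Hence $S_\omega$ and $S_\omega-S_{\omega'}$ lie in $\cT_{kM}\subset\cT_q$ and are bounded by $r$. Moreover $S_\omega(j/M)=r\omega_j$. By Bernstein's inequality, if $\omega_j\ne\omega_j'$, then $|S_\omega-S_{\omega'}|\ge r/2$ within distance $1/(4\pi kM)$ of $j/M$. With $d_H$ the Hamming distance, this gives
\begin{equation}\label{sep}
\|S_\omega-S_{\omega'}\|^2\ge r^2d_H(\omega,\omega')/(8\pi kM).
\end{equation}

At distance at least $1/M$ from $\Z$ we have $\chi\le4^{-k}\le N^{-4}$. Changing one $\omega_j$ therefore shifts at most $8n/M$ observations by at most $r$, and all the others by at most $N^{-3}$. The squared Hellinger distance between the resulting laws is at most
\[
\frac{8n}M\cdot\frac{96\,\cJ_P(r)}\lambda+nN^{-2}\le\frac14 .
\]
Assouad's lemma \cite[Theorem 2.12]{Ts} now gives $\max_\omega\E\,d_H(\check\omega,\omega)\ge M/8$ for every estimator $\check\omega$. Since $d_H\le M/2$, some $\omega$ has $\Pb(d_H(\check\omega,\omega)\ge M/16)\ge1/8$. Choosing $S_{\check\omega}$ nearest to $\check S$ and using \eqref{sep} proves \eqref{lb}. \qed

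\section{Upper bound}\label{s:up}

In this section $P\in\cP_N(2)$ is fixed, and we omit the subscript $P$.

\subsection{Deviations of the test statistics}

Expectations of residuals below are taken for nonrandom $F$.

\begin{lemma}\label{conc}
If $C_0$ is large enough, the following holds with probability at least $1-e^{-A}$. For all $q\le n/13$, $(f_i)\in\mathcal F_q$, $F\in\cT_q$ with $\|F\|_\infty\le2N$, and all $a,i,y$,
\begin{align*}
\Big|\frac1w\sum_{k=1}^w\big\{f_k(R_{a+k})-\E f_k(R_{a+k})\big\}\Big|
&\le\frac1{6w}\sum_{k=1}^wV(f_k)+\frac{\pen(q)}3,\\
\Big|\frac1w\sum_{k=1}^w\big\{f_i^2(R_{a+k}+y)-\E f_i^2(R_{a+k}+y)\big\}\Big|
&\le\frac{V(f_i)}6+\frac{\pen(q)}3 .
\end{align*}
\end{lemma}

\begin{proof}
Let $\zeta_k$ be independent with $|\zeta_k|\le1$. The bound $e^u\le1+u+u^2$ for $|u|\le1$ gives
\[
\Pb\Big(\Big|\sum(\zeta_k-\E\zeta_k)\Big|>\frac16\sum\E\zeta_k^2+6x\Big)\le2e^{-x}.
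\]
In the two sums of the lemma, $\E\zeta_k^2$ is at most $V(f_k)$ and $V(f_i)$ respectively. Replace $(\overline F(t_{a+k}))_k$ by a point of $\mathcal N_q$, and $y$ by a point of $\T_N$. By the Lipschitz property this changes each average by at most $CN^{-2}$. At most $\exp(A^C)$ inequalities remain, so a union bound applies with some $x\le A^C$. By \eqref{w}, $6x/w+CN^{-2}\le\pen(q)/3$ if $C_0$ is large.
\end{proof}

\subsection{From information to the uniform norm}

A small value of $\cI(h)$ does not force $h$ to be small, since $h$ may be an approximate period of the noise. The next lemma removes this ambiguity.

\begin{lemma}\label{unwrap}
Let $q\le n/13$, $g\in\cT_q$, $\|g\|_\infty\le4N$ and $\tau\ge1/N$. Suppose that
\begin{equation}\label{win}
\frac1w\sum_{i=1}^w\cI\big(g(t_{b+i})-g(t_{a+i})\big)\le\tau\qquad\text{for all }a,b .
\end{equation}
If the integer $k$ satisfies $4N(2\pi q/n)^k\le N^{-2}$, then $\cJ(\|g\|_\infty)\le C4^kL^2\tau$.
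\end{lemma}

\begin{proof}
Write $\nabla_l\,g(t)=g(t+l/n)-g(t)$, and put $g_\ell=\nabla_{\ell_1}\cdots\nabla_{\ell_k}g$ for $\ell\in\{1,\dots,n\}^k$. Let
\[
\mathcal H=\{h\ge0:\cI(h)\le4^k\tau\}.
\]
The function $g_\ell$ is a signed sum of $2^{k-1}$ translates of $\nabla_{\ell_1}g$ by multiples of $1/n$. By Lemma~\ref{basic}(b) and Minkowski's inequality, the average of $\cI(g_\ell(t_{a+i}))$ over any window is at most $4^k\tau$. Choose a window within distance $w/n$ of a maximum point of $|g_\ell|$. On it $|g_\ell|\ge\|g_\ell\|_\infty/2$, by \eqref{w}. Hence
\begin{equation}\label{meet}
\mathcal H\cap\big[\tfrac12\|g_\ell\|_\infty,\|g_\ell\|_\infty\big]\ne\emptyset\qquad\text{for every }\ell .
\end{equation}

Let $N^{-2}\le x<\|g\|_\infty$. Since $g$ has zero mean and $q<n$, the average of $g_\ell$ over all $\ell$ is $(-1)^kg$. So $\|g_\ell\|_\infty>x$ for some $\ell$; take such an $\ell$ with the smallest $\sum_j\ell_j$. It is not $(1,\dots,1)$, because $\|\nabla_1^kg\|_\infty\le N^{-2}$. If $\ell_j\ge2$, the identity
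\[
\nabla_{\ell_j}g(t)=\nabla_{\ell_j-1}g(t+1/n)+\nabla_1g(t)
\]
expresses $g_\ell$ as a sum of translates of two functions $g_{\ell'}$ with smaller index sums. Both have norm at most $x$, and one has norm greater than $x/2$. By \eqref{meet}, $\mathcal H$ meets $[x/4,x]$.

Subtract such an element from $x$ and repeat. Every $x\in[0,\|g\|_\infty)$ is thus a sum of at most $CL$ elements of $\mathcal H$ and a remainder in $[0,N^{-2})$. Lemma~\ref{basic}(b),(c) give $\sqrt{\cI(x)}\le CL2^k\sqrt\tau+N^{-1/2}$. Continuity of $\cI$ completes the proof.
\end{proof}

\subsection{Proof of Theorems \ref{oracle} and \ref{minimax}}

Work on the event of Lemma~\ref{conc}. Since $\cJ\le1$, it suffices to consider $q\le n/13$ in \eqref{oi}. Let $F^*\in\cT_q$ be a best approximation of $S$, so that $\|F^*\|_\infty\le2N$, and put $J=\cJ(e_q(S))$.

Let $q\le q'\le n/13$ and $w=w_{q'}$. For $F\in\cT_{q'}$ with $\|F\|_\infty\le2N$, put $g=\overline{F^*}-\overline F$. Then
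\[
R_j(F)=X_j+g(t_j)+\beta_j,\qquad|\beta_j|\le e_q(S).
\]
For $(f_i)\in\mathcal F_{q'}$ write
\[
\overline V=\frac1w\sum_iV(f_i),\qquad
m_{a,b}=\frac1w\sum_i\big\{\E f_i(X+g(t_{b+i}))-\E f_i(X+g(t_{a+i}))\big\}.
\]
Lemma~\ref{conc}, and Lemma~\ref{basic}(a) with $\theta=1/6$ to remove the $\beta_j$, give
\begin{equation}\label{dev}
\Big|\frac1w\sum_i\{f_i(R_{b+i})-f_i(R_{a+i})\}-m_{a,b}\Big|\le\tfrac23\overline V+12J+\tfrac23\pen(q').
\end{equation}

\emph{The candidate $F^*$.} Here $g=0$ and $m_{a,b}=0$. Apply the same two lemmas to $f_i^2$, using $V(f_i^2)\le V(f_i)$. This gives $\wh V_a(f_i)\ge\frac23V(f_i)-6J-\frac13\pen(q')$. With \eqref{dev} we get $\Gamma_{q'}(F^*)\le18J+\pen(q')$ for every $q'\ge q$. Therefore
\[
\operatorname{Crit}(\wh q,\wh S)\le\operatorname{Crit}(q,F^*)\le\rho:=\pen(q)+18J .
\]
From now on let $q'=\max(q,\wh q)$. Then
\begin{equation}\label{rho}
\pen(q')\le\rho,\qquad\Gamma_{q'}(\wh S)\le2\rho .
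\end{equation}

\emph{The selected candidate.} The bounds above hold simultaneously in $F$, so we may take $F=\wh S$. Lemma~\ref{conc} gives $\wh V_a(f_i)\le\frac76V(f_i)+\frac13\pen(q')$. By \eqref{dev} and \eqref{rho},
\[
m_{a,b}-2\overline V\le\Gamma_{q'}(\wh S)+12J+\pen(q')\le4\rho
\]
for all $a,b$ and all $(f_i)\in\mathcal F_{q'}$. Given $a,b$, choose $v,v'\in\mathcal N_{q'}$ within $N^{-4}$ of $(g(t_{a+i}))_i$ and $(g(t_{b+i}))_i$. Choose $\phi$ by Proposition~\ref{dict} for $h_i=v_i'-v_i$. For the corresponding tuple $(f_i)$, the Lipschitz bounds yield
\[
m_{a,b}-2\overline V\ge\frac{A^{-C}}w\sum_i\cI\big(g(t_{b+i})-g(t_{a+i})\big)-\frac CN .
\]
As $\rho\ge1/N$, condition \eqref{win} holds for $g\in\cT_{q'}$ with $\tau=A^C\rho$.

If $2\pi q'/n>1/A$, then $\cJ(\|g\|_\infty)\le1\le2\pi A\rho$ by \eqref{rho}. Otherwise Lemma~\ref{unwrap} applies with $k=\lceil4L/\ln A\rceil$, and $4^kL^2\le A^C$. In both cases $\cJ(\|g\|_\infty)\le A^C\rho$.

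Bernstein's inequality gives $\|F-\overline F\|_\infty\le\|F\|_\infty/2$ on $\cT_{q'}$. Hence
\[
\|\wh S-S\|_\infty\le2\|g\|_\infty+e_q(S),
\]
and \eqref{oi} follows from Lemma~\ref{basic}(b). If $P\in\cP_N(1)$ and $P'\in\cU_1(P)$, then $P'\in\cP_N(2)$ and $e^{-6}\cJ_P\le\cJ_{P'}\le e^6\cJ_P$. This proves Theorem~\ref{oracle}.

On the exceptional event, the two losses in Theorem~\ref{minimax} are at most $1$ and $9N^2$. Since $e^{-A}\le\varphi$ and $9N^2e^{-A}\le N^{-4}\le r_P^2(\varphi)$, the upper bounds in \eqref{mm1} and \eqref{mm2} follow. \qed

\begin{remark}\label{informed}
Suppose that $N=n^7$, $S\in\cT_1$, and the error law lies in $\cU_1(P)$ for a known $P\in\cP_N(1)$. In the proof of Proposition~\ref{dict} one can then take $\mathcal G=\{\wt P\}$ and $B=e^2$. This gives $\ln|\mathcal F_1|\le CL^2$ and replaces $A^{-C}$ by a constant. Run the argument above with $q=q'=1$ only, $\pen(1)=CL^2/n$ and $k=22$. It gives an estimator with $\cJ_P(\|\check S-S\|_\infty)\le CL^4/n$, with probability at least $1-1/N$.
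\end{remark}

\section{Opaque noises}\label{s:price}

We prove Theorem~\ref{price}, starting with two reductions. As in \cite{CV}, the noise law is drawn from a prior. Since $\|S_1-S_0\|>1/6$, a family of prior probability $1-o(1)$ is opaque if the prior-averaged laws of the data under $S_0$ and $S_1$ differ by at most $0.1+o(1)$ on every event.

Each noise below contains an independent Poisson summand $\Xi$ of mean $n^6$. A shift by an integer $j$ changes its law by at most $C|j|n^{-3}$ in total variation. Write $\{x\}$ for the fractional part of $x$. If $\E|Y_i'|\le n$ for all $i$, then replacing $(Y_i'+\Xi_i)_{i\le n}$ by $(\{Y_i'\}+\Xi_i)_{i\le n}$ changes the law by $O(1/n)$. This also holds jointly with any variables independent of the $\Xi_i$.

\subsection{Parts (i) and (iii)}

Let $N=n^7$. The parameters $a_1,\dots,a_m$ are independent and uniform on $[0,1)$, and
\[
X=N^{-1}\eta+\Xi+\sum_{l=1}^\nu a_{I_l},
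\]
with independent labels $I_l$ uniform on $\{1,\dots,m\}$. For (iii), take $m=n^3$ and $\nu=j=1$. For (i), take
\[
m=\lceil A^{60}\rceil,\qquad j=\lfloor\ln n/\ln m\rfloor,
\]
and let $\nu$ be Poisson with mean $\mu=\ln n+3$. In case (i) the law belongs to $\cP_N(0)$, and $n\Pb(\nu=k)=e^{-3}\mu^k/k!$. Since $j\sim L/(420\ln A)$, Stirling's formula gives
\begin{equation}\label{stir}
n\Pb(\nu=j)=A^{1/840+o(1)},\qquad n\Pb(\nu\le60j)=A^{1/14+o(1)} .
\end{equation}

\emph{The information is large.} Let $f$ be the $1$-periodic indicator of the $n^{-6}$-neighbourhood of all sums of $j$ of the $a_l$. There are at most $m^j\le n^3$ such sums, so $\int_0^1f\le2n^{-3}$. Let $y$ maximize $\E f(X+y)$. The maximum is $v=V_P(f)\ge\Pb(\nu=j)/2$. By averaging, some $h\in[0,1/12]$ has $\E f(X+y+h)\le24n^{-3}\le v/2$. Lemma~\ref{basic}(a) with $\theta=1/4$ gives $\cI_P(h)\ge v/16$. Hence $\cJ_P(1/12)\ge\Pb(\nu=j)/32$, which is the required bound in both cases.

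\emph{The family is opaque.} It suffices to show that, under either signal, the averaged law of $(\{Y_i\})_{i\le n}$ differs from the uniform law by at most $0.05+o(1)$ on every event. In case (iii) the $n$ labels are distinct with probability $1-o(1)$. Given distinct labels, the fractional parts are independent and uniform.

In case (i), call a sample \emph{heavy} if it contains more than $60j$ of the jumps $a_l$, and \emph{light} otherwise. By Hoeffding's inequality, with prior probability $1-o(1)$,
\[
\Big|\frac1m\sum_le^{2\pi\mathrm ika_l}\Big|\le m^{-1/3}\qquad\text{for }1\le|k|\le N^2 .
\]
Note that $m^j\ge\sqrt n$. For such parameters, Parseval's identity bounds the squared total variation norm of the difference between the law of a heavy $\{Y_i\}$ and the uniform law by
\[
2N^2m^{-40j}+\sum_{|k|>N^2}e^{-4\pi^2k^2/N^2}\le3n^{-6}.
\]
At total cost $o(1)$, we may therefore replace the heavy fractional parts by uniform variables independent of everything else.

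By \eqref{stir}, with probability $1-o(1)$ the light samples contain at most $A$ jumps in all, and these have distinct labels. With probability at least $1-e^{-3}>0.95$, every sample contains a jump. These events are independent of $(a_l)$. On their intersection, integration over $(a_l)$ makes the light fractional parts independent and uniform. \qed

\subsection{Part (ii)}

Put
\[
\ell=\Big\lceil\frac{1+\delta}2\ln n\Big\rceil,\qquad s=\frac\delta{48},\qquad
d=\Big\lceil\frac{24\ln n}s\Big\rceil,\qquad m=n^3 .
\]
Let $\pi_t$ be the law on $\Z_+^d$ with independent Poisson coordinates of mean $t$. The parameters are independent: $a_1,\dots,a_m\sim\pi_s$, and $\alpha$ is uniform on $\{1,\dots,8^dn^{10}\}^{d+1}$.

The noise is built from the following independent variables: $\eta$ and $\Xi$; $x_0\sim\pi_1$; Poisson variables $\nu_1,\nu_2$ of means $\ell$ and $1$; uniform variables $U_k$ on $[0,1)$; and uniform labels $I_k$. Set
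\[
\zeta=\Big(\nu_1-\ell\nu_2,\ x_0+\sum_{k\le\nu_2}a_{I_k}\Big)\in\Z^{d+1},\qquad
X=\eta+\Xi+\sum_{k\le\nu_1}U_k+\langle\alpha,\zeta\rangle .
\]
Given the parameters, $X$ is Gaussian plus compound Poisson. With prior probability $1-o(1)$, all coordinates of all $a_l$ are at most $n$. Since $8^d$ is polynomial in $n$, the law then lies in $\cP_N(0)$ for some $N=n^{a(\delta)}$.

\emph{The family is opaque.} Up to $o(1)$ in total variation, the data are obtained from the pairs $(\zeta_i,\{Y_i\})$ by a randomization involving only $\alpha$ and the $\Xi_i$. All labels in the sample are distinct with probability $1-O(1/n)$. After averaging over $(a_l)$, we may therefore suppose that each label produces a fresh vector of law $\pi_s$. The pairs are then independent.

For a shift $h$, one pair has density $p_0(\zeta)\gamma_1(u-h)+p_1(\zeta)$ at $(\zeta,u)$. Here $\gamma_1$ is the density of $\{\eta\}$, while $p_0$ and $p_1$ are the contributions of $\nu_1=0$ and $\nu_1\ge1$. The function $p_0$ is supported on the points $(-\ell j,x)$, $j\ge0$. Bounding $p_1$ below by the event $\nu_1=\ell$, $\nu_2=j+1$, we have
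\[
p_0(-\ell j,x)=\frac{e^{-\ell-1}}{j!}\pi_{1+js}(x),\qquad
p_1(-\ell j,x)\ge\frac{c}{\sqrt\ell\,(j+1)!}\pi_{1+(j+1)s}(x).
\]
Also $\sum_x\pi_t^2(x)/\pi_{t+s}(x)=\exp(ds^2/(t+s))$. The squared Hellinger distance between any two shifts is thus at most
\[
C\sum_\zeta\frac{p_0^2(\zeta)}{p_1(\zeta)}\le C\sqrt\ell\,e^{-2\ell+ds^2}\le C\sqrt\ell\,n^{-1-\delta/2}=o(1/n).
\]
So the two averaged laws of the data differ by $o(1)$.

\emph{The Hellinger distance is large.} Let $\mathcal B$ be the set of $x\in\Z_+^d$ with $\sum_ix_i\le2d$ that dominate none of the $a_l$ coordinatewise. Then $|\mathcal B|\le\binom{3d}d\le8^d$. A coordinate of $x_0$ is smaller than the same coordinate of $a_l$ with probability at least $e^{-1}(1-e^{-s})\ge s/6$. So $x_0$ dominates $a_l$ with probability at most $e^{-sd/6}\le n^{-4}$. Consequently $\pi_1(\mathcal B)\ge1/2$ with prior probability $1-o(1)$. By construction,
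\[
\mathcal E:=\{\zeta\in\{0\}\times\mathcal B\}=\{\nu_1=\nu_2=0,\ x_0\in\mathcal B\},
\]
so for these parameters $v:=\Pb(\mathcal E)\ge e^{-\ell-1}/2$.

Let $\mathcal O\subset\R$ be the $n^7$-neighbourhood of the points $\langle\alpha,(0,x)\rangle$, $x\in\mathcal B$. For a fixed nonzero integer vector $z$, the probability over $\alpha$ that $|\langle\alpha,z\rangle|\le2n^7$ is at most $5\cdot8^{-d}n^{-3}$. Also
\[
\Pb\big(|X-\langle\alpha,\zeta\rangle|>n^7-1\big)\le Cn^{-2}.
\]
Take a union bound over $\mathcal B$ and apply Markov's inequality. For parameters of prior probability $1-o(1)$, the events $\{X+h\in\mathcal O\}$ and $\mathcal E$ then differ by probability $O(n^{-2})$, uniformly in $|h|\le1$.

Let $f(x)=\mathbf 1_{\mathcal O}(x)\cos2\pi x$. On $\mathcal E$ we have $X\equiv\eta$ modulo $1$. Therefore
\[
-\Delta_P(f,h)=v\,e^{-2\pi^2}(1-\cos2\pi h)+O(n^{-2}),\qquad \int f^2(p+p_h)\le3v .
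\]
By the Cauchy--Schwarz inequality, $\Delta_P^2(f,h)\le2H^2(P_h,P)\int f^2(p+p_h)$. Hence $H^2(P_h,P)\ge cv\ge n^{-1/2-\delta}$ for $1/12\le|h|\le1/4$. \qed

\section{Proofs}\label{s:pr}

\subsection{Proof of Proposition \ref{wrap}}

By Lemma~\ref{basic}(d),(e), on $\R$ and on $\T$, we may assume $Z'=0$. Then $\Pb(|X|\ge N^2/4)\le CN^{-2}$. Given $|f|\le1$, let $\wt f$ be the $N^2$-periodic function equal to $f$ on $[-N^2/2,N^2/2)$. For $|h|\le10N$ we have $\Delta_P(\wt f,h)\ge\Delta_P(f,h)-C/N$. If $|x|<N^2/4$ and $|y|\le N^2/2$, then
\[
\wt f^2(x+y)\le\sum_{|k|\le1}f^2(x+y+kN^2).
\]
So $V_P(\wt f)\le3V_P(f)+C/N$. Using $\wt f/3$ in \eqref{info} gives $\cI_{\wt P}(h)\ge\cI_P(h)/3-C/N$. \qed

\subsection{Proof of Theorem \ref{struct}}

All measures in this proof are on $\T$, and we write $P$ for $\wt P$. Let $P^{*t}$ be the convolution semigroup of $P$, and let $\sigma^-$ denote the reflection of a measure $\sigma$. Fourier coefficients $\wh\sigma(u)$ are indexed by $u\in2\pi N^{-2}\Z$. By the Cauchy--Schwarz inequality and Parseval's identity,
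\begin{equation}\label{pars}
\|\sigma\|_1^2\le\sum_u|\wh\sigma(u)|^2 .
\end{equation}
Put
\[
d=\lceil120L\rceil,\qquad T=d^2,\qquad Q=P^{*1/T},\qquad\Omega=\{u:|\wh P(u)|\ge N^{-8}\}.
\]

\emph{Step 1: on $\Omega$, the root $Q$ has an approximate inverse of bounded norm.} Let $\mathsf T_d$ be the Chebyshev polynomial. By its extremal property, every real polynomial $\mathsf p$ of degree at most $d$ satisfies
\[
|\mathsf p(-1/T)|\le\mathsf T_d(1+2/d^2)\max_{[0,1]}|\mathsf p|\le\cosh(2)\max_{[0,1]}|\mathsf p| .
\]
By the Hahn--Banach theorem, there is a signed measure $\mu$ on $[0,1]$ with $\|\mu\|_1\le4$ and $\mathsf p(-1/T)=\int\mathsf p\,d\mu$ for all these polynomials. Define
\[
W=Q^-*\int_0^1(P*P^-)^{*t}\,\mu(dt),\qquad\text{so that }\|W\|_1\le4 .
\]
If $|\wh P(u)|^2=e^{-\psi}$, then $\wh Q(u)\wh W(u)=e^{-\psi/T}\int e^{-t\psi}\mu(dt)$. On $\Omega$ we have $0\le\psi\le16L$. There the Taylor polynomial of degree $d$ approximates $t\mapsto e^{-t\psi}$ on $[-1,1]$ within $\sum_{j>d}(16eL/j)^j\le e^{-d}$. Hence
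\begin{equation}\label{inv}
|\wh Q\wh W-1|\le5e^{-d}\le N^{-8}\qquad\text{on }\Omega .
\end{equation}

\emph{Step 2: a sparse root.} Write $Q=\gamma*Q_1$, where $\gamma$ is the centred Gaussian law of variance $1/(TN^2)$. Note that $\sum_u\wh\gamma(u)\le N^4$. Let $m=\lceil A^3\rceil$. Draw $m$ independent points from $Q_1$, round them to $\T_N$, and let $Q_1'$ be their empirical law.

There are at most $N^4$ frequencies with $|u|\le N^2$, and at each of them rounding changes the Fourier coefficient by at most $N^{-2}$. By Hoeffding's inequality, $|\wh Q_1'-\wh Q_1|\le1/A$ at all of them with probability at least $1-4N^4e^{-A/16}>0$. At the other frequencies $2\wh\gamma\le1/A$. So for some outcome the law $Q'=\gamma*Q_1'$ satisfies
\[
|\wh Q'-\wh Q|\le\min(1/A,\,2\wh\gamma)\qquad\text{at all frequencies}.
\]
Set $G=(Q')^{*T}$. Let $\mathcal G$ be the family of laws obtained in this way from all $m$-tuples of points of $\T_N$. Then $\ln|\mathcal G|\le6mL\le A^C$.

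\emph{Step 3: the multipliers.} Let $D=W*(Q'-Q)$. Then $\|D\|_1\le8$ and $|\wh D|\le\min(4/A,8\wh\gamma)$. Although $D$ need not be small in total variation, its high powers are: by \eqref{pars},
\[
\|D^{*j}\|_1\le\min\{8^j,\ N^3(4/A)^j\}.
\]
Define
\[
K=\sum_{j\ge0}\binom TjD^{*j},\qquad K'=\sum_{j\ge0}\binom{-T}jD^{*j}.
\]
Both binomial coefficients are at most $T^j$ in absolute value, and $4T/A\le A^{-1/2}$. Splitting the series at $j_0=\lceil6L/\ln A\rceil$ gives
\[
\|K\|_1,\ \|K'\|_1\le2(8T)^{j_0}+2\le\exp\Big(\frac{CL\ln L}{\ln A}\Big)=A^C .
\]
Moreover $\wh K=(1+\wh D)^T$ and $\wh K'=(1+\wh D)^{-T}$, so $K*K'=\delta_0$.

\emph{Step 4: the error.} We have
\[
\wh P\wh K=\big(\wh Q+\wh Q\wh W(\wh Q'-\wh Q)\big)^T .
\]
On $\Omega$, by \eqref{inv}, the base of this power is within $N^{-8}/A$ of $\wh Q'$. So $|\wh P\wh K-\wh G|\le N^{-8}$ there. At all frequencies $|\wh K|\le(1+4/A)^T\le2$. Outside $\Omega$ we therefore have
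\[
|\wh P\wh K|\le2N^{-8},\qquad|\wh G|\le(N^{-8/T}+1/A)^T\le2N^{-8}.
\]
Since also $|\wh P|,|\wh G|\le\wh\gamma$, it follows that $|\wh P\wh K-\wh G|\le\min(4N^{-8},3\wh\gamma)$ everywhere. By \eqref{pars}, $\|P*K-G\|_1\le4N^{-2}$. Convolution with $K'$ gives $\|P-G*K'\|_1\le4A^CN^{-2}\le1/N$. \qed

\subsection{Proof of Proposition \ref{dict}}

Let $B=A^C$ be the norm bound in Theorem~\ref{struct}, and put $\theta=1/(2B^2)$. For $G\in\mathcal G$ and $h\in\R$, take a function attaining $\cI_G(h)$ within $1/N$, and average its translates over $[0,N^{-2}]$. The averaging does not increase $V_G$, and it changes $\Delta_G$ by at most $2/N$. We obtain a $2N^2$-Lipschitz function $f_{G,h}:\T\to[-1,1]$ with
\[
\Delta_G(f_{G,h},h)-V_G(f_{G,h})\ge\cI_G(h)-3/N .
\]
Let $\mathcal D$ consist of the maps
\[
h\mapsto\phi_h=s\,\theta\,f_{G,h}(\cdot+y),\qquad G\in\mathcal G,\quad s\in\{-1,0,1\},\quad y\in\T_N .
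\]
Then $\ln|\mathcal D|\le A^C$.

Given $P$, take $G$ and $K$ from Theorem~\ref{struct}. Since $\|K\|_1\le B$, there is a random pair $(s,y)\in\{-1,0,1\}\times\T$ with $K=B\,\E(s\delta_y)$. Rounding $y$ to $\T_N$ gives a random element $\phi$ of $\mathcal D$, the same for all $h$. As $\|\wt P*K-G\|_1\le1/N$,
\[
\E\,\Delta_P(\phi_h,h)\ge\frac\theta B\,\Delta_G(f_{G,h},h)-\frac CN .
\]
By Lemma~\ref{basic}(d),
\[
2V_P(\phi_h)\le2\theta^2\Big(BV_G(f_{G,h})+\frac1N\Big)\le\frac\theta B\,V_G(f_{G,h})+\frac1N .
\]
Thus $\E\{\Delta_P(\phi_h,h)-2V_P(\phi_h)\}\ge\cI_G(h)/(2B^3)-C/N$. For $|h|\le10N$, Proposition~\ref{wrap} and Lemma~\ref{basic}(d) give $\cI_P(h)\le CB^3\cI_G(h)+C/N$. Average over $h_1,\dots,h_w$, and choose an outcome of $\phi$ for which the average is at least its expectation. \qed

\section{Appendix}

\subsection*{A.1\quad Proof of Lemma \ref{basic}}

(a) Use the functions $\pm\theta f(\cdot+y)$ in \eqref{info}.

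(b) Evenness follows from (a) with $\theta=1$ and $y=-h$. Two applications of (a) give, for $0<\theta<1$,
\[
\cI_P(h+h')\le\cI_P(h)/\theta+\cI_P(h')/(1-\theta).
\]
Taking the infimum over $\theta$ proves that $\sqrt{\cI_P}$ is subadditive. The claim for $\cJ_P$ follows.

(c) The first inequality is $H^2(P_h,P)\le\|P_h-P\|_1$. For the second, take $f=\frac12\|P_h-P\|_1\operatorname{sign}(p_h-p)$. Since $V_P(f)\ge\frac12\int f^2(p+p_h)$,
\[
\cI_P(h)\le\int\frac{(p_h-p)^2}{2(p+p_h)}\le\min\{1,H^2(P_h,P)\}.
\]
The derivative of the Gaussian density of variance $N^{-2}$ has $L_1$ norm less than $N$. Also $|\cI_P(h)-\cI_P(h')|\le\|P_h-P_{h'}\|_1$. This gives the remaining claims.

(d) The bound on $V_P$ follows from $\|P-G*K'\|_1\le\delta$. By (a),
\[
\Delta_G(f,h)\le2\delta+\int\Delta_P(f(\cdot+y),h)\,K(dy)
\le2\delta+B\big(\theta V_P(f)+\cI_P(h)/\theta\big).
\]
Take $\theta=B^{-2}$ and insert the bound on $V_P$.

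(e) The compound Poisson law $e^{-\|\nu\|_1}\sum_j\nu^{*j}/j!$ has the convolution inverse $e^{\|\nu\|_1}\sum_j(-\nu)^{*j}/j!$, whose norm is at most $e^{2\|\nu\|_1}$. \qed

\subsection*{A.2\quad Proof of the bound (\ref{net})}

By Bernstein's inequality and \eqref{w}, we have $g(t_a+xw/n)=\sum_{k\ge0}c_kx^k$ for $0\le x\le1$, with $|c_k|\le4N2^{-k}$. Keep the terms with $k\le10L$ and round their coefficients to multiples of $N^{-5}$. The error is at most $N^{-4}$, and at most $(9N^6)^{10L+1}$ polynomials arise. \qed

\end{document}
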